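\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ZZ}{\mathbb{Z}_k}
\newcommand{\mub}{\bar{\bs{\mu}}_k}
\newcommand{\muh}{\widehat{\bs{\mu}}_k}
\newcommand{\etab}{\bar{\bs{\eta}}_k}
\newcommand{\etah}{\widehat{\bs{\eta}}_k}
\newcommand{\zetab}{\bar{\bs{\zeta}}_k}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{An elementary proof of the sure screening property for conditional
likelihood screening of longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal genomic studies record far more variables than can be modeled jointly, so most of
them have to be screened out first. Bratsberg, Ghosh and Thoresen proposed doing this with the
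likelihood of a marginal linear mixed model that contains one variable and its interaction with
time. Their main theorem says that all active variables survive, except on an event of
exponentially small probability. Its proof rests on a tail bound for M-estimators, which in turn
rests on empirical process theory. We give a short, self-contained proof. The log-likelihood is
exactly quadratic in the regression coefficients, so Hoeffding's inequality for the coefficients
of this quadratic is the only concentration result needed. The variance parameters may be known
or estimated in each marginal model. We obtain the same threshold and rate from seven of the ten
original regularity conditions, and with one error term fewer.
\end{abstract}

\textbf{Keywords:} Hoeffding's inequality, linear mixed models, longitudinal analysis,
sure screening property, variable screening

\section{Introduction}

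A longitudinal omics study typically follows a modest number of subjects and measures thousands
of molecular variables on each. Most of these variables must be set aside before a joint model is
fitted, and one wants a guarantee that no relevant variable is lost. Fan and Lv \cite{FL} called
this guarantee the sure screening property and proved it for ranking by marginal correlation. Fan
and Song \cite{FS} treated marginal likelihoods in generalized linear models, and Barut et al.\
\cite{BFV} allowed a prescribed set of covariates to stay in every marginal model. For repeated
measurements, Xu et al.\ \cite{XZL} screen with generalized estimating equations.

Bratsberg, Ghosh and Thoresen \cite{BGT} brought conditional screening to linear mixed models
with time interactions. They prove sure screening by invoking an exponential tail bound for
M-estimators \cite[Theorem 1]{BTG}. That bound follows the method of \cite{FS}. It localizes the
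estimator by convexity, and then controls the supremum of an empirical process by symmetrization,
the contraction principle and a concentration inequality for suprema. We know of no other proof
of the theorem in \cite{BGT}. The recent work of Ghosh and Thoresen \cite{GT} on mixed models
concerns a different statistic, built from robust estimators and a proxy covariance matrix.

More direct arguments are known for other screening statistics. Fan et al.\ \cite{FFS} analyze
marginal spline regressions by bounding cross-products and Gram matrices entry by entry. Zhao and
Li \cite{ZL1,ZL2} point out that scores are much easier to control than estimators, and screen
with the score itself. These two ideas are the closest precedents for our argument.

In the present work, we show that entrywise bounds also suffice for the likelihood statistic of
\cite{BGT}, including when the variance parameters are estimated. The Lipschitz condition assumed
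there is a condition on a quadratic function, so it bounds the entries of the score and of the
information matrix at the same time. Hoeffding's inequality then controls their averages, and the
theorem follows from two lines of algebra. No supremum of a random process appears, and we use no
result from \cite{BGT}, \cite{BTG} or \cite{FS}.

\textit{Notation:} For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the
$\ell_2$, $\ell_1$ and $\ell_\infty$ norms. For matrices, $\|\cdot\|$ is the spectral norm and
$\|\cdot\|_1$ is the largest absolute column sum. We write $\Pn$ for the average over subjects and
$I(\cdot)$ for an indicator. Constants, and the meaning of ``large $n$'', never depend on the
index $k$ of the variable being screened.

\section{Models and Methods}

The data are $n$ independent copies of $(\bs y,\bs X,\bs Q)$, where the response
$\bs y\in\mathbb{R}^m$ satisfies
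\[
\bs y=\bs X\bs\beta^*+\bs Q\bs b+\bs\epsilon,\qquad
\bs b\sim\mathcal N(0,\bs G(\bs\eta)),\qquad
\bs\epsilon\sim\mathcal N(0,\sigma_\epsilon^2\mathbb I_m),
\]
and $(\bs X,\bs Q)$, $\bs b$ and $\bs\epsilon$ are independent. The matrix $\bs X$ consists of the
intercept column $\bs 1_m$, a block $\bs Z_C$ of variables that are not screened (such as time),
and blocks $\bs Z_1,\dots,\bs Z_p$. The block $\bs Z_k$ has at most $m$ columns, which hold
variable $k$ and its interactions with time. The active set $\mathcal B$ consists of those $k$
for which $\bs\beta^*$ is nonzero on the block $\bs Z_k$, and $s=|\mathcal B|$.

\subsection{Likelihood screening}

The $k$th marginal model has design matrix $\ZZ=[\bs 1_m,\bs Z_k,\bs Z_C]$ and coefficient vector
$\bs\mu=[\beta_0,\bs\zeta^T,\bs\tau^T]^T\in\mathbb R^q$. The dimensions $m$ and $q$ are fixed,
while $p$ and $s$ may grow with $n$. Put
$\bs V(\bs\eta)=\bs Q\bs G(\bs\eta)\bs Q^T+\sigma_\epsilon^2\mathbb I_m$. The log-likelihood of
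one subject is
\[
l_k(\bs\mu,\bs\eta)=-\tfrac12\log|2\pi\bs V(\bs\eta)|
-\tfrac12(\bs y-\ZZ\bs\mu)^T\bs V^{-1}(\bs\eta)(\bs y-\ZZ\bs\mu).
\]
Let $(\muh,\etah)$ maximize $\Pn l_k$, and let $(\mub,\etab)$ maximize $\E l_k$. As in
\cite{BGT}, the maximizers are assumed to exist. Their $\bs\zeta$-components are denoted by
$\widehat{\bs\zeta}_k$ and $\zetab$. A known covariance is the special case in which $\bs\eta$
ranges over a single point.

The screening statistic compares $\widehat L_k=\Pn l_k(\muh,\etah)$ with the best fit that omits
variable $k$:
\begin{equation}\label{eq:stat}
\widehat L_k^R=\widehat L_k-\max_{\bs\mu:\,\bs\zeta=0}\Pn l_k(\bs\mu,\etah),
\qquad
\widehat{\mathcal B}=\{1\le k\le p:\widehat L_k^R\ge\nu_n\}.
\end{equation}
The notation of \cite{BGT} suppresses $\bs\eta$, and we have restored it as it enters the proofs
there. Population quantities use $\bs V(\etab)$ \cite[Appendices B.1--B.2]{BGT}. The two terms of
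$\widehat L_k^R$ share one covariance matrix, which depends on $k$ when it is estimated
\cite[Section 2.2 and Appendix B.3]{BGT}.

Let $\widetilde\nu_n$ be $\nu_n$ plus the smallest of the $p$ terms subtracted in
\eqref{eq:stat}. Then $\widehat{\mathcal B}\subset\{k:\widehat L_k\ge\widetilde\nu_n\}$, with
equality if $\bs\eta$ is known. Sure screening for \eqref{eq:stat} therefore carries over to this
thresholding of the likelihood values themselves.

\medskip\noindent\textbf{An illustrative example:}
Let $\bs Z_C$ consist of $m-1$ time dummies, so that $\bs F=[\bs 1_m,\bs Z_C]$ is invertible and
$q=2m$. If variable $k$ is a baseline measurement $x_k$, then $\bs Z_k=x_k\bs F$. If also $\bs Q$
is the same for all subjects, the factor $\bs F^T\bs V^{-1}(\bs\eta)$ cancels from the normal
equations. In this design $\muh$ maximizes $\Pn l_k(\cdot,\bs\eta)$ for every $\bs\eta$, a
classical fact about multivariate regression \cite{Z}. \hfill$\square$

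\subsection{Sure screening properties}

Write $\bs W_k=\bs V^{-1}(\etab)$, and give random $m$-vectors the inner product
$\langle\bs f,\bs g\rangle=\E[\bs f^T\bs W_k\bs g]$. The conditional linear expectations
$E_L(\bs y|\bs Z_k,\bs Z_C)$ and $E_L(\bs y|\bs Z_C)$ of \cite{BFV,BGT} are the orthogonal
projections of $\bs y$ on $\{\ZZ\bs\mu:\bs\mu\in\mathbb R^q\}$ and on $\{\ZZ\bs\mu:\bs\zeta=0\}$.
Denote their difference by $\bs h_k$. The signal condition of \cite{BGT} requires constants
$M,c_0>0$ and $0<\kappa<1/2$ such that
\begin{equation}\label{eq:signal}
\|\E[\bs Z_k^T\bs W_k\bs Z_k]\|_1\le M
\quad\text{and}\quad
\|\E[\bs Z_k^T\bs W_k\bs h_k]\|_1\ge c_0\sqrt m\,n^{-\kappa}
\qquad\text{for all }k\in\mathcal B.
\end{equation}
As in \cite{BFV,BGT}, the first step is to turn this into a lower bound on the population
coefficients. The proof is in Appendix \ref{app:prop}.

\begin{proposition}\label{prop}
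Under \eqref{eq:signal}, $\|\zetab\|\ge\delta_n:=c_0n^{-\kappa}/M$ for every $k\in\mathcal B$.
\end{proposition}

We can now state the main result. Its conditions are listed in Appendix \ref{app:cond} with the
labels they have in \cite{BGT}, and it is proved in Appendix \ref{app:thm}.

\begin{theorem}\label{thm}
Let \eqref{eq:signal} hold, let Conditions A.1, A.4--A.6 and A.8--A.10 hold for every
$k\in\mathcal B$, and suppose that $a_n:=n^{1-2\kappa}(k_nK_n)^{-2}\to\infty$. Take
$\nu_n=c_3mn^{-2\kappa}$ with $0<c_3\le c_7c_0^2/(8mM^2)$. Then, for some constant $c_4>0$,
\begin{equation}\label{eq:main}
\Pr(\mathcal B\subset\widehat{\mathcal B})\ge
1-s\exp\{-c_4n^{1-2\kappa}(k_nK_n)^{-2}\}-snr_1\exp(-r_0K_n^\alpha).
\end{equation}
\end{theorem}

This contains the main theorem of \cite{BGT}, which is called Theorem 3 in the text of that paper
and typeset as Theorem 2. The bound printed there has evident sign misprints: the first exponent
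should be negative, and all error terms should be subtracted. Once corrected, it is
\eqref{eq:main} with a further term $r_2\exp(-r_3n)$ subtracted. The inequality in Condition A.9
is also misprinted, as we explain in Appendix \ref{app:cond}.

\section{Discussion}

The tools in \cite{BTG,FS} are designed for general convex losses. For a linear mixed model, the
whole function $\Pn l_k(\cdot,\etab)$ is determined up to a constant by $q(q+1)$ sample means, and
this is why those tools can be avoided. The proof also gives the following, none of which is
needed for Theorem \ref{thm}.

If $\bs\eta$ is known, A.9 is automatic, and Lemma \ref{lem} takes the place of A.10 with
$c_7=\tilde K$. Whether or not $\bs\eta$ is known, the variables in Lemma \ref{lem} have bounded
variance. We may therefore use Bernstein's inequality instead of Hoeffding's. This replaces
$a_n$, in both the hypothesis and the conclusion, by $n^{1-2\kappa}/(1+k_nK_nn^{-\kappa})$.

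The error variance may be included in $\bs\eta$, because the form of the fitted covariance is
used only to bound $\|\bs W_k\|$. For dummy coded time, and $\bs Q$ either nonrandom or with fewer
than $m$ columns, that bound follows from the bounded information matrix assumed in
\cite[Condition A.3]{BGT}. Indeed, $\|\bs W_k\|$ is then nonrandom and so at most
$\operatorname{tr}\E\bs W_k$, while $\bs F^T(\E\bs W_k)\bs F$ is a submatrix of the information
matrix.

Finally, one could modify \eqref{eq:stat} by giving the model with $\bs\zeta=0$ its own estimate
$\widehat{\bs\eta}_0$. This can only lower the statistic, by the familiar ordering of the Wald,
likelihood ratio and score tests \cite{BS,Br}. The expansion in \cite[Appendix B.3]{BGT} needs a
common covariance matrix and does not apply to this variant. Our proof covers it provided A.9 and
A.10 are imposed at $(\widetilde{\bs\mu}_k,\widehat{\bs\eta}_0)$ instead of $(\muh,\etah)$, where
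$\widetilde{\bs\mu}_k$ maximizes $\Pn l_k(\cdot,\widehat{\bs\eta}_0)$. The reason is that the proof
uses only maximality in $\bs\mu$, and
$\widehat L_k\ge\Pn l_k(\widetilde{\bs\mu}_k,\widehat{\bs\eta}_0)$. In the illustrative example,
both versions of A.9 hold with probability one.

\appendix

\section{Regularity conditions for sure screening properties}\label{app:cond}

All constants below are positive and independent of $n$ and $k$. The sequences $k_n$, $K_n$ and
$K_n^*$ are independent of $k$. Conditions A.2, A.3 and A.7 of \cite{BGT} are not needed.

\begin{itemize}
\item[\textit{A.1}] The set $\mathcal Z=\{\bs\mu:\|\bs\mu-\mub\|_1<\rho\}$ used in A.6 and A.8 has
constant radius $\rho$. Shrinking it weakens those conditions, so we take $\rho\le1$.

\item[\textit{A.4}] The entries $\gamma_j$ of $\bs X\bs\beta^*+\bs Q\bs b$ satisfy
$e^{s_0^2/2}\sum_{j=1}^m\E[e^{s_0\gamma_j}+e^{-s_0\gamma_j}]\le s_1$.

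\item[\textit{A.5}] $\Pr(\|\ZZ\|_1>t)\le(r_1-s_1)\exp(-r_0t^\alpha)$ for all $t\ge t_0$.

\item[\textit{A.6}] Let $\Lambda_n=\{\|\ZZ\|_1\le K_n,\ \|\bs y\|_\infty\le K_n^*\}$, where
$K_n\ge t_0$ and $K_n^*\ge r_0K_n^\alpha/s_0+s_0(\sigma_\epsilon^2-1)/2$. On $\Lambda_n$,
\[
|l_k(\bs\mu,\etab)-l_k(\bs\mu',\etab)|\le k_n\|\ZZ(\bs\mu-\bs\mu')\|_1
\qquad\text{for all }\bs\mu,\bs\mu'\in\mathcal Z.
\]

\item[\textit{A.8}] $\E[l_k(\mub,\etab)-l_k(\bs\mu,\etab)]\ge\tilde K\|\bs\mu-\mub\|^2$ for all
$\bs\mu\in\mathcal Z$.

\item[\textit{A.9}] $\Pn l_k(\muh,\etab)\ge\Pn l_k(\mub,\etab)$ with probability at least
$1-r_2\exp(-r_3n)$.

\item[\textit{A.10}] The matrix $\bs S_k=\Pn[\ZZ^T\bs V^{-1}(\etah)\ZZ]$ has
$\lambda_{\min}(\bs S_k)>c_7$ with probability $1-\mathcal O\{\exp(-c_8n^{1-\kappa})\}$.
\end{itemize}

Condition A.4 is the original one with the squares expanded. It forces $2m\le s_1$, so nothing is
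lost by fixing $m$.

The original A.6 has $k_n|\bs 1_m^T\ZZ(\bs\mu-\bs\mu')|$ on the right, and so implies ours. Our
version holds with $k_n$ of order $K_n+K_n^*$, since $\bs W_k$ and $\mub$ are bounded (see the
proof of Lemma \ref{lem}). In \cite{BGT} the truncation levels are only said to be sufficiently
large. The proof there truncates $\ZZ$ at $K_n$, computes with $\sigma_\epsilon=1$, and takes
$K_n^*=r_0K_n^\alpha/s_0$, in agreement with the levels above.

Condition A.9 is printed in \cite{BGT} with ``$\le$''. It comes from \cite[Theorem 1]{BTG}, where
it is stated for the loss $-l_k$, so for the log-likelihood it reads ``$\ge$''. This is the form
that the proof in \cite{BGT} uses. For known $\bs\eta$, the printed form would force $\muh=\mub$.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Let $\Pi$ be the orthogonal projection on $\{\ZZ\bs\mu:\bs\zeta=0\}$. Since $\mub$ maximizes
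$\E l_k(\cdot,\etab)$, the projection of $\bs y$ on the larger space is $\ZZ\mub$. Hence
$\Pi\bs y=\Pi(\ZZ\mub)$, and
\[
\bs h_k=\ZZ\mub-\Pi(\ZZ\mub)=\bs Z_k\zetab-\Pi(\bs Z_k\zetab).
\]
In particular, $\bs h_k$ is no longer than $\bs Z_k\zetab$. A symmetric matrix has
$\|\cdot\|\le\|\cdot\|_1$, so \eqref{eq:signal} gives
$\langle\bs Z_k\bs u,\bs Z_k\bs u\rangle\le M\|\bs u\|^2$ for every $\bs u$. Let $\bs u$ be the
vector of signs of $\E[\bs Z_k^T\bs W_k\bs h_k]$, so that $\|\bs u\|\le\sqrt m$. By
\eqref{eq:signal} and the Cauchy--Schwarz inequality,
\[
c_0\sqrt m\,n^{-\kappa}\le\langle\bs Z_k\bs u,\bs h_k\rangle\le M\sqrt m\,\|\zetab\|.
\tag*{$\square$}
\]

The proof in \cite{BGT} treats the second norm in \eqref{eq:signal} as Euclidean, which is a
stronger assumption. Under it we can take $\bs u$ to be a unit vector. Then $\delta_n$ gains a
factor $\sqrt m$, and Theorem \ref{thm} holds for $c_3\le c_7c_0^2/(8M^2)$, the constant found
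there.

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

We use Hoeffding's inequality \cite{H}: the average of $n$ i.i.d.\ variables with values in
$[-D,D]$ differs from its mean by more than $t$ with probability at most $2\exp\{-nt^2/(2D^2)\}$.

Put $\pi_n=r_1\exp(-r_0K_n^\alpha)$. We may assume that $s\ge1$ and $n\pi_n\le1$, since
\eqref{eq:main} is trivial otherwise. Fix $k\in\mathcal B$, and define the score and the
information of one subject by
\[
\bs\xi=\ZZ^T\bs W_k(\bs y-\ZZ\mub),\qquad \bs H=\ZZ^T\bs W_k\ZZ.
\]
For every $\bs d\in\mathbb R^q$ we have the identity
\begin{equation}\label{eq:quad}
l_k(\mub+\bs d,\etab)-l_k(\mub,\etab)=\bs d^T\bs\xi-\tfrac12\bs d^T\bs H\bs d.
\end{equation}

\begin{lemma}\label{lem}
There is a constant $c>0$ such that, for large $n$, with probability at least
$1-n\pi_n-2q(q+1)e^{-ca_n}$,
\begin{equation}\label{eq:good}
\|\Pn\bs\xi\|\le\tilde K\delta_n/4
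\qquad\text{and}\qquad
\lambda_{\min}(\Pn\bs H)\ge\tilde K.
\end{equation}
Moreover, $k_nK_n\ge\rho\tilde K$ for large $n$.
\end{lemma}

\noindent\textbf{Proof:}
Let $U$ be any of the $q(q+1)$ entries of $\bs\xi$ and $\bs H$.

\emph{Moments.} By A.4 and the normality of $\bs\epsilon$,
\[
\E e^{s_0\|\bs y\|_\infty}\le\sum_{j=1}^m\E[e^{s_0y_j}+e^{-s_0y_j}]
\le s_1e^{s_0^2(\sigma_\epsilon^2-1)/2}.
\]
Markov's inequality and A.5 now give $\Pr(\Lambda_n^c)\le\pi_n$, as in \cite{FS,BGT}. The same
bounds show that $\bs y$ and $\ZZ$ have bounded fourth moments. Also,
$\|\bs W_k\|\le\sigma_\epsilon^{-2}$. The expectation of \eqref{eq:quad} is maximal at $\bs d=0$,
so $\E\bs\xi=0$, and then A.8 gives $\lambda_{\min}(\E\bs H)\ge2\tilde K$. Thus
$\mub=(\E\bs H)^{-1}\E[\ZZ^T\bs W_k\bs y]$ is bounded, and $\E U^2\le C$ for a constant $C$.

\emph{Truncation.} On $\Lambda_n$, Condition A.6 bounds the partial derivatives of
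\eqref{eq:quad}:
\[
\|\bs\xi-\bs H\bs d\|_\infty\le k_nK_n\qquad\text{for }\|\bs d\|_1\le\rho,
\]
where the boundary is included by continuity. Taking $\bs d$ to be $\pm\rho$ times the $j$th
coordinate vector gives $|\xi_i|+\rho|H_{ij}|\le k_nK_n$. Hence $U'=U\,I(\Lambda_n)$ satisfies
$|U'|\le k_nK_n/\rho$. Put $t=\tilde K\delta_n/(8q)$. By the Cauchy--Schwarz inequality, and
because $\kappa<1/2$,
\[
|\E U-\E U'|\le\sqrt{C\pi_n}\le\sqrt{C/n}\le t\qquad\text{for large }n.
\]
For $U=H_{11}$ this yields $k_nK_n/\rho\ge\E U'\ge2\tilde K-t\ge\tilde K$, which is the last claim
of the lemma.

\emph{Concentration.} By Hoeffding's inequality,
\[
\Pr(|\Pn U'-\E U'|>t)\le2\exp\{-n\rho^2t^2/(2k_n^2K_n^2)\}=2e^{-ca_n},
\qquad c=\tfrac12\{\rho\tilde Kc_0/(8qM)\}^2.
\]
Outside an event of probability at most $n\pi_n$, all subjects lie in $\Lambda_n$, and then
$\Pn U=\Pn U'$ for every entry. So, with the stated probability, $|\Pn U-\E U|\le2t$ for all
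entries at once. Both $\|\Pn\bs\xi\|$ and $\|\Pn\bs H-\E\bs H\|$ are then at most
$2qt=\tilde K\delta_n/4$. This gives \eqref{eq:good} as soon as $\delta_n\le4$. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{thm}:}

Suppose that \eqref{eq:good} and the events in A.9 and A.10 all occur. Average \eqref{eq:quad}
over the subjects and put $\bs d=\muh-\mub$. By A.9 and \eqref{eq:good},
\[
0\le\bs d^T\Pn\bs\xi-\tfrac12\bs d^T(\Pn\bs H)\bs d
\le\tfrac12\tilde K\|\bs d\|\,(\delta_n/2-\|\bs d\|).
\]
Hence $\|\bs d\|\le\delta_n/2$, and Proposition \ref{prop} gives
$\|\widehat{\bs\zeta}_k\|\ge\delta_n/2$. The function $\Pn l_k(\cdot,\etah)$ is quadratic, with
maximizer $\muh$ and Hessian $-\bs S_k$. Therefore
\[
\widehat L_k^R=\min_{\bs\mu:\,\bs\zeta=0}\tfrac12(\bs\mu-\muh)^T\bs S_k(\bs\mu-\muh)
\ge\tfrac12c_7\|\widehat{\bs\zeta}_k\|^2\ge c_7\delta_n^2/8\ge\nu_n,
\]
that is, $k\in\widehat{\mathcal B}$.

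It remains to add up the failure probabilities. The last claim of Lemma \ref{lem} gives
$a_n=\mathcal O(n^{1-2\kappa})$, so the events in A.9 and A.10 fail with probability
$\mathcal O(e^{-ca_n})$. Since $a_n\to\infty$, for large $n$ we have
\[
\Pr(k\notin\widehat{\mathcal B})\le n\pi_n+\mathcal O(e^{-ca_n})\le n\pi_n+e^{-c_4a_n},
\qquad c_4=c/2.
\]
To cover the finitely many remaining $n$, decrease $c_4$ until the right-hand side is at least one
for each of them. This is possible because $\pi_n>0$. Summing over $k\in\mathcal B$ proves
\eqref{eq:main}. \hfill$\square$

\end{document}
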